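# THE PRICE OF A SINGLE-LAYER SERVER IN VERTICAL FEDERATED ADVERSARIAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Vertical Federated Learning (VFL), clients map separate features of a sample to embeddings, and a server turns the embeddings into a prediction. The server is often a single linear layer. If the clients' features are independent given the label, this choice loses no clean accuracy, since log-likelihoods add. We determine how much robustness it can lose. For tasks with $Y$ classes and many conditionally independent clients, we compare the largest attack radius tolerated by an arbitrary model with the largest radius tolerated by a single-layer server, allowing arbitrary client models. Under $\ell_\infty$ attacks, the worst-case ratio is *exactly $Y-1$*. Under $\ell_p$ attacks with $2\le p<\infty$, it is $\Theta(Y^{1-1/p})$ with absolute constants, and in particular $\Theta(\sqrt Y)$ for $\ell_2$. For $1<p<2$, the same rate holds up to a factor $O((\log Y)^{1/p})$. One hidden layer at the server removes the loss entirely.

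## 1 INTRODUCTION

A VFL model is split between clients, who hold the features, and a server, which combines their embeddings. Adversarial training is expensive in this setting because each attack step crosses the split twice. DecVFAL (Anonymous) reduces the expense by reusing stale costates, that is, derivatives with respect to intermediate outputs. It builds on Zhang et al. (2019) and Seidman et al. (2020).

The server in the DecVFAL experiments is a *single-layer perceptron*, even when each client runs a ResNet-18. Such a server suits lazy backpropagation: the costate of a logit difference at the client–server cut is constant, so it never becomes stale. It also forces the logits to be a sum of per-client terms.

For conditionally independent clients, this restriction looks harmless. The Bayes classifier is a sum of per-client scores, and so is the classical robust test between two hypotheses (Huber & Strassen, 1973). With more classes, however, a robust test may need a different statistic for each pair. A single layer must express all these statistics as differences of the same $Y$ scores. We therefore ask:

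*If the client models are unrestricted, how much of the achievable robust radius can a single-layer server lose?*

**Contributions** **(i)** We show that a single-layer server succeeds unless there is an *attack circulation*, a family of attacks whose distributions balance at every class. **(ii)** We bound the radius of every circulation from below. This limits the loss to a factor $Y-1$ for $\ell_\infty$ and $2(5Y)^{1-1/p}$ for $2\le p<\infty$, whatever the feature dimension and the distributions. **(iii)** We construct tasks with one scalar feature per client that attain the first bound exactly and the second up to an absolute constant. These lower bounds concern the architecture, so they apply to every training algorithm.

## 2 RELATED WORKS

**Robust Hypothesis Testing.** Huber & Strassen (1973) construct minimax likelihood-ratio tests for two hypotheses, and Veeravalli et al. (1994) treat decentralized detection. Barni & Tondi (2016) express the distortion needed to confuse two sources as a transport distance. Goldenshluger et al. (2015) test several convex hypotheses by combining pairwise additive tests nonlinearly. These are the closest results, and Lemma 1 below is a version of their ideas. For a single additive score vector and $Y\ge3$, we know of no earlier bound on the ratio studied here, not even its finiteness.

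**Restricted Classifiers.** Optimal transport describes the best robust risk over all classifiers (Bhagoji et al., 2019). Pairwise linear classifiers are known to be more expressive than one linear layer (Daniely et al., 2012). In our problem the linear layer may also choose its features. He & Simpson (1993) find a related gap in estimation, between locally linear and minimax estimators under contamination. Dhasade et al. (2025) study averaging and nonlinear aggregation of corrupted client predictions.

**Electrical Networks.** We use the resistance identity of Foster (1949). For $1<p<2$ only, we also need localization of electrical flows, proved for undirected graphs by Schild et al. (2018) and sharpened to $O(\log n)$ by Gurel-Gurevich et al. (2026). We prove the directed version that we need by a heat-kernel entropy argument. To our knowledge this is also the idea behind the latter bound, and we claim no credit for it.

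## 3 PROBLEM DEFINITION

**Notations.** There are $Y\ge2$ classes and $C$ clients. Each client's features lie in a compact convex subset $\mathcal X$ of a finite-dimensional normed space. Clients come in $m$ kinds, in equal numbers, where $m$ is arbitrary but fixed. Given class $i$, the features are independent across clients, and their distributions depend only on $i$ and the kind.

We attach the kind to the feature and work on $\mathcal Z=\{1,\dots,m\}\times\mathcal X$. The distance $d$ is the norm distance within a kind and is infinite between kinds. A *law* is a probability measure on $\mathcal Z$ that gives mass $1/m$ to each kind. Sampling from a law means that each client draws independently from the conditional distribution of its kind. A *task* is a family of $Y$ distinct laws $P_i$. We write $Qf=\int f\,dQ$.

**Threat Model.** Fix $p\in(1,\infty]$. After seeing $z=(z_c)$, the adversary chooses any $z'\in\mathcal Z^C$ with
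$$\Big(\frac1C\sum_c d(z_c,z'_c)^p\Big)^{1/p}\le\epsilon, \tag{3.1}$$
or with $\max_c d(z_c,z'_c)\le\epsilon$ if $p=\infty$. When the local norm is $\ell_p$, this is the usual $\ell_p$ attack on the concatenated input. The normalization by $C$ cancels in the ratio (3.3).

The *robust error* of a model is the maximum over $i$ of the probability, under class $i$, that some admissible attack prevents logit $i$ from being the unique largest. For Borel models this event is analytic, so its probability is well defined.

**The Price of a Single Layer.** A model has a *single-layer server* if its logit vector is
$$s(z)=\sum_{c=1}^C g_c(z_c),\qquad g_c:\mathcal Z\to\mathbb R^Y. \tag{3.2}$$
The $g_c$ are arbitrary Borel maps and may depend on $c$ and $C$. This covers an affine layer on concatenated embeddings of any width.

Let $\epsilon_\star$ be the supremum of the radii at which some sequence of models has robust error tending to zero as $C\to\infty$. Define $\epsilon_{\rm lin}$ in the same way using only models (3.2). We study
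$$\rho_p(Y)=\sup_{\text{tasks with }Y\text{ classes}}\ \frac{\epsilon_\star}{\epsilon_{\rm lin}}. \tag{3.3}$$

## 4 METHODOLOGY

### 4.1 Pairwise Tests at the Server

The *cost* of a coupling $(Z,Z')$ is the $L^p$ norm of $d(Z,Z')$. The Wasserstein distance $W_p$ between two laws is the least cost of a coupling. Put
$$B_i(r)=\{Q:W_p(P_i,Q)\le r\},\qquad \Delta=\min_{i\ne j}W_p(P_i,P_j).$$

**Lemma 1. *The optimal radius.*** *We have $\epsilon_\star=\Delta/2$. Every smaller radius is achieved by a server with one hidden layer of $Y(Y-1)$ ReLU units.*

### 4.2 Attack Circulations

**Definition 1.** A *circulation of radius $r$* consists of weights $\lambda_{ij}\ge0$ for $i\neq j$, summing to one, and laws $Q_{ij}\in B_i(r)$, such that
$$\sum_j\lambda_{ij}Q_{ij}=\sum_j\lambda_{ji}Q_{ji}\qquad\text{for every }i. \tag{4.1}$$

Here $Q_{ij}$ represents class $i$ attacked toward class $j$. Equation (4.1) says that the attacks leaving a class have the same mixture as the attacks entering it.

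**Lemma 2. *Circulations are the only obstruction.*** *If no circulation of radius $\epsilon$ exists, then $\epsilon_{\rm lin}\ge\epsilon$.*

Taking total masses in (4.1) gives $\pi_i:=\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$. Thus the directed graph of positive weights is Eulerian, and its components are strongly connected. We always restrict to one nontrivial component and renormalize. It has $n$ vertices, where $2\le n\le Y$.

Call real numbers $y_{ij}$ on the edges *balanced* if $\sum_j\lambda_{ij}y_{ij}=\sum_j\lambda_{ji}y_{ji}$ for all $i$. Equivalently,
$$\sum_{i,j}\lambda_{ij}y_{ij}(\phi_i-\phi_j)=0\qquad\text{for all }\phi\in\mathbb R^n. \tag{4.2}$$
For every bounded Borel $f$, the numbers $Q_{ij}f$ are balanced.

**Lemma 3. *No threshold splits a circulation.*** *Let $y$ be balanced. There is no real $\xi$ and nonempty proper vertex set $S$ such that $y_{ij}>\xi$ on all edges with $i\in S$ and $y_{ij}\le\xi$ on all edges with $i\notin S$.*

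### 4.3 Sweeping Between Two Classes

Two distant classes are separated by a whole family of test functions. The next lemma says that any given class is insensitive to attack for most members of the family, as long as we look at a bounded window of values. Let $q=p/(p-1)$, and let $|I|$ denote the length of an interval.

**Lemma 4. *Sweep.*** *Let $1<p<\infty$. Fix a circulation of radius $r>0$ and two distinct vertices $a,b$. There are continuous functions $f_t$, $0<t\le1$, with $P_af_t\ge1$ and $P_bf_t\le0$, for which the following holds. Let $I_i(t)$ be the smallest interval containing $P_if_t$ and the values $Q_{ij}f_t$ on the edges leaving $i$. Then, for every vertex $i$ and compact interval $U$,*
$$\Big(\int_0^1|I_i(t)\cap U|^q\,dt\Big)^{1/q}\le\frac{4r}{\Delta}\,|U|^{1/q}. \tag{4.3}$$

The last ingredient is used only when $p<2$.

**Lemma 5. *Localization.*** *Given the weights $\lambda$, there are vertices $a\ne b$ and numbers $\omega_i\ge0$ with $\sum_i\omega_i\le4\ln n$ that have the following property. If $y$ is balanced and real numbers $x_i,\ell_i$ satisfy $|y_{ij}-x_i|\le\ell_i$ on every edge, then $|x_a-x_b|\le\sum_i\omega_i\ell_i$.*

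## 5 ROBUSTNESS ANALYSIS

**Assumptions:** We use only the model of Section 3. The laws need not have densities, and the client models need not be bounded or smooth.

**Theorem 1.** *For every $Y\ge2$,*
$$\rho_\infty(Y)=Y-1. \tag{5.1}$$
*For $2\le p<\infty$,*
$$(Y/3)^{1-1/p}\le\rho_p(Y)\le2\,(5Y)^{1-1/p}. \tag{5.2}$$
*For $1<p<2$,*
$$(Y/3)^{1-1/p}\le\rho_p(Y)\le16\,Y^{1-1/p}(\ln Y)^{1/p}. \tag{5.3}$$

With ten classes, a single-layer server always retains one ninth of the optimal $\ell_\infty$ radius, and on some tasks it retains no more. A gap of order $Y$ already appears with $O(Y^2)$ identically distributed clients.

**Corollary 1.** *There is a task with $m=1$ and $\mathcal X=[0,Y]$ for which, under $\ell_\infty$ attacks and for every $C$:*

1. *a server with one hidden layer has robust error at most $2e^{-C/(32Y^2)}$ at every radius below $Y/6$;*
2. *every model with a single-layer server has robust error at least $1/16$ at radius $1/2$.*

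**Proof Sketch.** By Lemmas 1 and 2, the upper bounds follow from bounds on $\Delta/(2r)$ for circulations of radius $r$. For $p=\infty$, we enlarge a set that separates two classes, in steps of $2r$. Lemma 3 forces some other class to cross a fixed probability threshold at every step, and each class can cross only once. For $2\le p<\infty$, Lemma 4 replaces this count, and Foster's identity selects a pair of classes whose separation requires large Dirichlet energy. The lower bounds come from circulations on a cycle. Section 6 gives the constructions, and Appendix B contains the remaining proofs.

## 6 HARD INSTANCES

Label the classes $0,\dots,Y-1$, cyclically. Both constructions use the following lemma.

**Lemma 6. *Cyclic attacks.*** *Let $Q_i^+,Q_i^-$ be finitely supported laws satisfying*
$$Q_{i+1}^--Q_i^+=R_i\,\nu\qquad\text{for all }i, \tag{6.1}$$
*where $R_i>0$ and the signed measure $\nu$ does not depend on $i$. Suppose that every atom has probability at least $\kappa>0$ conditionally on its kind. Then, for every $C$ and every model (3.2), there are a class $i$ and a sign such that a sample from $Q_i^\pm$ fails to be classified as $i$ with probability at least $\frac14\min\{\kappa,\frac13\}$.*

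### 6.1 A Three-Point Task

Take $m=1$ and $\mathcal X=[0,Y]$. For $0\le i\le Y$, let
$$P_i=\tfrac14\delta_i+\Big(\tfrac14+\tfrac{i}{4Y}\Big)\delta_0+\Big(\tfrac12-\tfrac{i}{4Y}\Big)\delta_Y .$$
Since $P_Y=P_0$, this defines $Y$ classes.

**Separation.** For $0\le i<j<Y$, the quantile coupling of $P_i$ and $P_j$ has displacements $i$, $j-i$ and $Y-j$ on intervals of quantile levels of lengths
$$\frac{j-i}{4Y},\qquad\frac{Y-j+i}{4Y},\qquad\frac{j-i}{4Y}.$$
Each length is at least $1/(4Y)$, and the displacements sum to $Y$. For finite $p$, convexity gives $\Delta^p\ge\frac14(Y/3)^{p-1}$.

**Attack.** Obtain $Q_i^+$, for $0\le i<Y$, by moving the first term of $P_i$ to $i+\frac12$. Obtain $Q_i^-$, for $0<i\le Y$, by moving it to $i-\frac12$. The law $Q_Y^-$ belongs to class $0$. Then
$$Q_{i+1}^--Q_i^+=\frac{\delta_0-\delta_Y}{4Y},$$
so Lemma 6 applies with $\kappa=\frac14$.

The attack moves each client by $\frac12$ with probability $\frac14$, independently. By the law of large numbers, it is admissible with probability tending to one whenever $\epsilon>\frac12\,4^{-1/p}$. Hence $\epsilon_{\rm lin}\le\frac12\,4^{-1/p}$. Together with Lemma 1, this proves the lower bounds in (5.2) and (5.3).

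**Proof of Corollary 1.** The attack is always admissible at $\ell_\infty$ radius $\frac12$, so part 2 follows from Lemma 6.

For part 1, fix a pair of classes. On some interval of levels of length at least $1/(4Y)$, their quantiles equal constants $\alpha<\beta$ with $\beta-\alpha\ge Y/3$. Let $u$ be the midpoint of that interval, and put $h(x)=\mathbf 1[x<(\alpha+\beta)/2]-u$.

Suppose the clean empirical distribution function is at uniform distance less than $1/(8Y)$ from the true one. After any attack of radius below $Y/6$, the sum $\sum_ch(z'_c)$ is then positive under the class with quantile $\alpha$ and negative under the other. By Fact 5, the supposition fails with probability at most $2e^{-C/(32Y^2)}$. Use these tests in the server (B.1). ∎

### 6.2 A Task Attaining $Y-1$

The exact constant needs unequal weights around the cycle. Define
$$\theta_{Y-1}=\tfrac14,\qquad\theta_{k-1}=\theta_k^2/2\quad(1\le k\le Y-1).$$
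Put $R_i=\theta_{i+1}-\theta_i$ for $i<Y-1$ and $R_{Y-1}=1+\theta_0-\theta_{Y-1}$. All these numbers are positive. Define vectors $T_0\le T_1\le\dots\le T_Y$, indexed by classes and compared coordinatewise, by
$$T_w(i)=\theta_i+\mathbf 1[i<w].$$
For $0\le w<Y$ and every class $i$,
$$T_{w+1}(i+1\bmod Y)-T_w(i)=R_i. \tag{6.2}$$

Take $\mathcal X=[0,Y-1]$, with one kind of client for each pair of classes $a<b$. We now describe this kind.

**A monotone chain.** Let $J=1/\theta_{a+1}$ and $H=1+2\theta_{b-1}$. Concatenate the three increasing runs
$$\begin{aligned}
&-JT_a\le-JT_{a-1}\le\dots\le-JT_0,\\
&T_{a+1}-1\le T_{a+2}-1\le\dots\le T_b-1,\\
&H-T_Y\le H-T_{Y-1}\le\dots\le H-T_{b+1}.
\end{aligned}$$
A run may consist of a single vector. The concatenation is also increasing:

- The first junction requires $-J\theta_i\le\theta_i-\mathbf 1[i>a]$. This holds because $J\theta_i\ge1$ for $i>a$.
- The second requires $2\theta_i\le2\theta_{b-1}+\mathbf 1[i\ge b]$. This holds because $\theta$ is increasing and at most $\frac14$.

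Coordinate $a$ of the first vector exceeds coordinate $b$ of the last vector:
$$-J\theta_a=-\frac{\theta_{a+1}}2\ge-\frac{\theta_b}2>\theta_b^2-\theta_b=H-T_{b+1}(b). \tag{6.3}$$

Within the runs there are $a+(b-a-1)+(Y-b-1)=Y-2$ steps. Number them $k=1,\dots,Y-2$ in order. The two endpoints of step $k$ have the form
$$y_k^+=\alpha_kT_w+\beta_k,\qquad y_k^-=\alpha_kT_{w+1}+\beta_k$$
for some $w$ and scalars $\alpha_k,\beta_k$. Let $V_k$ be the larger endpoint, and let $V_0$ be the first vector of the chain. Then $V_{k-1}\le y_k^\pm\le V_k$.

**The distributions.** Choose $\gamma>0$ so that $\gamma$ times any entry of the chain has absolute value below $\frac12$. In this kind, let $P_i$ be supported on $\{0,\dots,Y-1\}$, with distribution function
$$F_i(k)=\tfrac12+\gamma V_k(i),\qquad0\le k\le Y-2.$$
By (6.3), $F_a(0)>F_b(Y-2)$. Every coupling of classes $a$ and $b$ therefore moves positive mass from $0$ to $Y-1$. Since each pair has its own kind, $\Delta=Y-1$ for $p=\infty$.

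**Attack.** Let $Q_i^\pm$ be supported on $\{\frac12,\dots,Y-\frac32\}$. For $1\le k\le Y-2$, give its distribution function the value $\frac12+\gamma y_k^\pm(i)$ at $k-\frac12$. This value lies between $F_i(k-1)$ and $F_i(k)$. Hence the distribution is well defined, and its quantile coupling with $P_i$ moves every point by exactly $\frac12$.

By (6.2), the distribution functions of $Q_{i+1}^-$ and $Q_i^+$ differ by $\gamma\alpha_kR_i$ at $k-\frac12$. The $R_i$ are the same for all kinds, so (6.1) holds. Lemma 6 bounds the robust error at radius $\frac12$ away from zero, uniformly in $C$. Thus $\epsilon_{\rm lin}\le\frac12$ while $\epsilon_\star=(Y-1)/2$, which proves $\rho_\infty(Y)\ge Y-1$. ∎

## 7 CONCLUSIONS

A single-layer server can lose a factor of exactly $Y-1$ in $\ell_\infty$ radius and $\Theta(\sqrt Y)$ in $\ell_2$ radius, on tasks where it loses no clean accuracy. Larger client models cannot repair the loss, whereas one hidden layer at the server can.

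The upper bounds are existence statements for conditionally independent clients as $C\to\infty$. They do not predict the accuracy of a trained network with a few correlated clients. We have not determined the sharp constants for finite $p$, nor whether the logarithm in (5.3) is necessary.

## REFERENCES

Anonymous. Accelerate vertical federated adversarial learning with dual-level decoupled backpropagation. Manuscript under double-blind review.

M. Barni and B. Tondi. Source distinguishability under distortion-limited attack: An optimal transport perspective. *IEEE Trans. Inf. Forensics Secur.*, 2016.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NeurIPS*, 2012.

A. Dhasade et al. Robust federated inference. arXiv:2510.00310, 2025.

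R. M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, 1949.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 2015.

O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

X. He and D. G. Simpson. Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.*, 1993.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1973.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. *SODA*, 2018.

J. H. Seidman, M. Fazlyab, V. M. Preciado, and G. J. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. arXiv:2005.00616, 2020.

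V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

V. V. Veeravalli, T. Başar, and H. V. Poor. Minimax robust decentralized detection. *IEEE Trans. Inf. Theory*, 1994.

C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

D. Zhang, T. Zhang, Y. Lu, Z. Zhu, and B. Dong. You only propagate once: Accelerating adversarial training via maximal principle. *NeurIPS*, 2019.

## A BACKGROUND

We use the following standard facts. The transport statements apply kind by kind; see Villani (2003) for Facts 1 and 2.

**Fact 1.** $W_p$ is a metric on laws, and optimal couplings exist. The couplings of cost at most $r$ form a convex, weakly compact set, and so does $B_i(r)$. On the real line, the quantile coupling is optimal.

**Fact 2 (Kantorovich duality).** For $p<\infty$ and laws $P,Q$, there is a continuous $f$ with $Pf-Q\bar f=W_p(P,Q)^p$, where $\bar f(z)=\max_{z'}\{f(z')-d(z,z')^p\}$.

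**Fact 3 (Strassen, 1965).** If $W_\infty(P,Q)>D$, there is a closed set $A$ with $P(A)>Q(A^D)$. Here $A^D$ is the closed $D$-neighborhood of $A$.

**Fact 4 (Foster, 1949).** In a connected undirected network with $n$ vertices and conductances $c_e$, we have $\sum_ec_eR_{\rm eff}(e)=n-1$. Also, by the Dirichlet principle, every $\phi$ satisfies
$$(\phi_a-\phi_b)^2\le R_{\rm eff}(a,b)\sum_{e=\{i,j\}}c_e(\phi_i-\phi_j)^2.$$

**Fact 5 (Massart, 1990).** The empirical distribution function of $C$ i.i.d. real variables satisfies $\Pr(\sup|\hat F-F|\ge u)\le2e^{-2Cu^2}$.

## B PROOFS

### B.1 From Laws to Samples

**Lemma 7.** *Let $h$ be continuous, with $Qh>0$ for all $Q\in B_i(\epsilon)$. Under class $i$, the probability that some admissible attack has $\sum_ch(z'_c)\le0$ tends to zero.*

*Proof.* Realize all sample sizes on one infinite sequence of clients. Almost surely, the empirical laws converge weakly to $P_i$. On such an outcome, suppose that attacks with $\sum_ch(z'_c)\le0$ exist for infinitely many $C$.

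The empirical distributions of the pairs $(z_c,z'_c)$ have cost at most $\epsilon$. By Fact 1, a subsequence converges to a coupling of cost at most $\epsilon$. Its first marginal is $P_i$, and its second marginal $Q$ has $Qh\le0$. This contradicts the hypothesis. Almost surely the event therefore occurs only finitely often, so its probability tends to zero. ∎

**Proof of Lemma 1.** If $2\epsilon<\Delta$, the compact convex sets $B_i(\epsilon)$ are pairwise disjoint. Strict separation gives continuous functions $h_{ij}=-h_{ji}$ with $Qh_{ij}>0$ on $B_i(\epsilon)$. Let the server compute
$$s_i=-\sum_{j\ne i}\operatorname{ReLU}\Big(-\sum_ch_{ij}(z'_c)\Big). \tag{B.1}$$
By Lemma 7, under class $i$ and with probability tending to one, every attack leaves $s_i=0$ and $s_j<0$ for all $j\ne i$.

If $2\epsilon>\Delta$, take classes $a,b$ at distance $\Delta$. Couple their features optimally, independently across clients. With probability tending to one, the midpoint of the two samples is an admissible attack on both. The robust error of every model is then at least $\frac12-o(1)$. ∎

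### B.2 Circulations

**Proof of Lemma 2.** Work in the space of $Y$-tuples of signed measures on $\mathcal Z$, with the weak-* topology. For $i\neq j$, consider the tuples that have some $Q\in B_i(\epsilon)$ in position $i$, $-Q$ in position $j$, and zero elsewhere. This gives finitely many compact convex sets, so the convex hull of their union is compact. The hull contains zero exactly when a circulation of radius $\epsilon$ exists.

Otherwise, the Hahn–Banach theorem gives continuous functions $h_1,\dots,h_Y$ with $Q(h_i-h_j)>0$ for all $i\ne j$ and $Q\in B_i(\epsilon)$. Give every client the map $g_c=(h_1,\dots,h_Y)$, and apply Lemma 7 to each difference. ∎

**Proof of Lemma 3.** The edges leaving $S$ and those entering $S$ have the same total weight $w$, and $w>0$ by strong connectivity. The weighted sum of $y$ exceeds $w\xi$ on the former and is at most $w\xi$ on the latter. This contradicts (4.2) with $\phi=\mathbf 1_S$. ∎

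**Proof of Lemma 6.** Let $\mathbb E_i^\pm$ denote expectation for a sample from $Q_i^\pm$. Let $\nu_c$ be $m$ times the restriction of $\nu$ to the kind of client $c$. Additivity and (6.1) give
$$\sum_i\frac{\mathbb E_i^+(s_i-s_{i+1})+\mathbb E_{i+1}^-(s_{i+1}-s_i)}{R_i}
=\sum_c\sum_i\nu_c(g_{c,i+1}-g_{c,i})=0 .$$
Hence some margin $M=s_i-s_{i\pm1}$ has nonpositive mean under $Q_i^\pm$.

Write $X=M-\mathbb EM=\sum_cX_c$, with independent centered terms, and let $\sigma^2=\mathbb EX^2$. If $\sigma=0$, then $M\le0$ almost surely. Otherwise, each value of $X_c$ has probability at least $\kappa$, so $X_c^2\le\mathbb EX_c^2/\kappa$. Expanding the fourth power gives $\mathbb EX^4\le K\sigma^4$ with $K=\max\{3,1/\kappa\}$. Hölder's inequality and Cauchy–Schwarz now yield
$$\frac{\sigma}{\sqrt K}\le\mathbb E|X|=2\,\mathbb E\max\{-X,0\}\le2\sigma\sqrt{\Pr(X<0)} .$$
Thus $\Pr(M\le0)\ge1/(4K)$. ∎

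### B.3 Proof of Lemma 4

Rescale distances so that $W_p(P_a,P_b)=1$. Each $Q_{ij}$ is then within distance $r_0=r/\Delta$ of $P_i$. Choose $f$ by Fact 2, and add a constant so that $P_af=1$ and $P_b\bar f=0$. Define the Hopf–Lax family
$$f_t(z)=\max_{z'}\Big\{f(z')-\frac{d(z,z')^p}{t^{p-1}}\Big\}.$$
Since $f\le f_t\le\bar f$, we have $P_af_t\ge1$ and $P_bf_t\le0$. For each $t_0>0$, the function $f_t(z)$ is jointly Lipschitz in $t\in[t_0,1]$ and in $z$ within a kind, being a maximum of uniformly Lipschitz functions.

Convexity gives $(u+v)^p/(t+h)^{p-1}\le u^p/t^{p-1}+v^p/h^{p-1}$ for $u,v\ge0$ and $h>0$. With the triangle inequality, this implies
$$f_t(z)\le f_{t+h}(\tilde z)+\frac{d(z,\tilde z)^p}{h^{p-1}}. \tag{B.2}$$

Fix $i$. Let $Q$ range over $P_i$ and the laws $Q_{ij}$ on edges leaving $i$. For each $Q$, choose a coupling $(Z,Z')$ of $P_i$ and $Q$ with cost at most $r_0$, and set
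$$\Phi_Q(s,t)=\mathbb Ef_t\big((1-s)Z+sZ'\big),\qquad 0\le s\le1.$$
The interpolation takes place within a kind. By (B.2), each $\Phi_Q$ satisfies
$$\Phi(s',t)\le\Phi(s,t+h)+\frac{(r_0|s-s'|)^p}{h^{p-1}}. \tag{B.3}$$

Let $\Phi^+$ and $\Phi^-$ be the projections onto $U$ of $\max_Q\Phi_Q$ and $\min_Q\Phi_Q$. Maxima, minima and projection onto an interval preserve both (B.3) and the Lipschitz property. Let $\Phi$ be either of $\Phi^\pm$.

By Rademacher's theorem, $\Phi$ is differentiable almost everywhere. At an interior point of differentiability, put $s'=s\pm vh$ in (B.3) and let $h\downarrow0$. This gives
$$v\,|\partial_s\Phi|\le\partial_t\Phi+(r_0v)^p\qquad\text{for all }v\ge0.$$
Choosing $v$ with $r_0^pv^{p-1}=|\partial_s\Phi|/2$, we obtain
$$|\partial_s\Phi|^q\le(2r_0)^q\,\partial_t\Phi .$$
Since $\Phi$ takes values in $U$, Jensen's inequality and Fubini's theorem give
$$\int_{t_0}^1|\Phi(1,t)-\Phi(0,t)|^q\,dt\le(2r_0)^q\int_0^1\!\!\int_{t_0}^1\partial_t\Phi\,dt\,ds\le(2r_0)^q|U| .$$
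Let $t_0\downarrow0$. Finally, $\Phi^+(0,t)=\Phi^-(0,t)$ and $|I_i(t)\cap U|=\Phi^+(1,t)-\Phi^-(1,t)$. Minkowski's inequality proves (4.3). ∎

### B.4 Proof of Lemma 5

Define $(L\phi)_i=\pi_i^{-1}\sum_j\lambda_{ij}(\phi_j-\phi_i)$. This generates an irreducible Markov chain with stationary law $\pi$. Put
$$h_t(i,j)=\frac{e^{tL}(i,j)}{\pi_j},\qquad N(\phi)=\sum_{i,j}\lambda_{ij}|\phi_i-\phi_j| .$$

For $\phi=h_t(\cdot,v)$ and $t>0$, both $(\lambda_{ij}\phi_j)$ and $(\lambda_{ij}\phi_i)$ are probability vectors on the edges. The Eulerian property and Pinsker's inequality give
$$\frac{d}{dt}\sum_i\pi_i\phi_i\ln\phi_i=-\sum_{i,j}\lambda_{ij}\phi_j\ln\frac{\phi_j}{\phi_i}\le-\frac12N(\phi)^2 .$$
The entropy on the left falls from $\ln(1/\pi_v)$ to zero. Hence
$$\int_0^\infty N(h_t(\cdot,v))^2\,dt\le2\ln(1/\pi_v). \tag{B.4}$$
Reversing all edges gives the same bound for $h_t(v,\cdot)$.

Set $u_{ij}=y_{ij}-x_i$. By (4.2),
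$$\sum_i\pi_ix_i(L\phi)_i=-\sum_{i,j}\lambda_{ij}u_{ij}(\phi_j-\phi_i).$$
Insert $\phi=h_t(\cdot,a)$ and integrate over $t$:
$$x_a-\sum_i\pi_ix_i=\int_0^\infty\sum_{i,j}\lambda_{ij}u_{ij}\big(h_t(j,a)-h_t(i,a)\big)\,dt .$$
Subtract the same identity for $b$, substitute $2t$ for $t$, and use $h_{2t}(i,a)=\sum_v\pi_vh_t(i,v)h_t(v,a)$. This gives $|x_a-x_b|\le\sum_i\omega_i^{ab}\ell_i$, where
$$\omega_i^{ab}=2\sum_v\pi_v\int_0^\infty|h_t(v,a)-h_t(v,b)|\sum_j\lambda_{ij}|h_t(j,v)-h_t(i,v)|\,dt .$$
These numbers depend only on $\lambda$. By Cauchy–Schwarz and (B.4),
$$\begin{aligned}
\sum_{a,b}\lambda_{ab}\sum_i\omega_i^{ab}
&=2\sum_v\pi_v\int_0^\infty N(h_t(v,\cdot))\,N(h_t(\cdot,v))\,dt\\
&\le4\sum_v\pi_v\ln\frac1{\pi_v}\le4\ln n .
\end{aligned}$$
Some edge $(a,b)$ therefore has $\sum_i\omega_i^{ab}\le4\ln n$. ∎

### B.5 Proof of Theorem 1

Section 6 proves the lower bounds. By Lemmas 1 and 2, it remains to show that $\Delta/(2r)$ is at most the claimed upper bound for every circulation of radius $r>0$.

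**Case $p=\infty$.** Suppose that $\Delta>D:=2r(n-1)$. Fix distinct vertices $a,b$. By Fact 3, choose a closed set $A$ with $P_a(A)>\xi:=P_b(A^D)$. For $k=1,\dots,n-1$ and every edge $(i,j)$,
$$P_i\big(A^{(2k-2)r}\big)\le Q_{ij}\big(A^{(2k-1)r}\big)\le P_i\big(A^{2kr}\big).$$
Say that $i$ *crosses* at $k$ if the left side is at most $\xi$ and the right side exceeds $\xi$. By monotonicity, each vertex crosses at most once. The vertices $a$ and $b$ never cross.

There are $n-1$ values of $k$ and only $n-2$ other vertices, so at some $k$ no vertex crosses. For that $k$, take the balanced numbers $y_{ij}=Q_{ij}(A^{(2k-1)r})$. The values leaving each vertex are either all above $\xi$, as at $a$, or all at most $\xi$, as at $b$. This contradicts Lemma 3. Hence $\Delta/(2r)\le n-1\le Y-1$.

**Case $2\le p<\infty$.** Give the pair $\{i,j\}$ conductance $\lambda_{ij}+\lambda_{ji}$. These conductances sum to one. By Fact 4, there are distinct vertices $a,b$ such that, for all $\phi$,
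$$(\phi_a-\phi_b)^2\le(n-1)\,\mathcal E(\phi),\qquad\mathcal E(\phi):=\sum_{i,j}\lambda_{ij}(\phi_i-\phi_j)^2. \tag{B.5}$$
Apply Lemma 4 to this pair. Put $\ell_i(t)=|I_i(t)\cap[0,1]|$ and $y_{ij}=Q_{ij}f_t$. We claim that, for every $t$,
$$\sum_i\Big(\pi_i+\frac1{4n}\Big)\ell_i(t)^q\ge\frac1{4n}. \tag{B.6}$$

This is immediate if some $I_i$ contains $[0,1]$. Otherwise, set $\phi_i=1$ if $\max I_i\ge1$ and $\phi_i=0$ if $\min I_i\le0$. In the remaining case, choose any $\phi_i\in I_i$. Then $\phi\in[0,1]^n$, $\phi_a=1$ and $\phi_b=0$. Moreover, every edge satisfies
$$(\phi_i-y_{ij})(\phi_i-\phi_j)\le\ell_i\,|\phi_i-\phi_j|, \tag{B.7}$$
as the following three cases show.

- If $y_{ij}\in[0,1]$, then both $y_{ij}$ and $\phi_i$ lie in $I_i\cap[0,1]$.
- If $y_{ij}>1$, then $\phi_i=1$ and the left side is nonpositive.
- If $y_{ij}<0$, then $\phi_i=0$ and the left side is nonpositive.

The Eulerian property, (4.2), (B.7) and Cauchy–Schwarz give, in that order,
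$$\begin{aligned}
\tfrac12\mathcal E(\phi)&=\sum_{i,j}\lambda_{ij}\phi_i(\phi_i-\phi_j)
=\sum_{i,j}\lambda_{ij}(\phi_i-y_{ij})(\phi_i-\phi_j)\\
&\le\Big(\sum_i\pi_i\ell_i^2\Big)^{1/2}\mathcal E(\phi)^{1/2}.
\end{aligned}$$
With (B.5), this yields $\sum_i\pi_i\ell_i^2\ge1/(4n)$. Since $\ell_i\le1$ and $q\le2$, claim (B.6) follows.

Integrate (B.6) and apply (4.3) with $U=[0,1]$. We get $\frac1{4n}\le\frac54(4r/\Delta)^q$, so $\Delta/(2r)\le2(5n)^{1/q}\le2(5Y)^{1-1/p}$.

**Case $1<p<2$.** Choose $a,b,\omega$ by Lemma 5, and apply Lemma 4 to $a,b$. Set
$$\Lambda=4\ln n,\qquad G=n/\Lambda,\qquad U=[-G,1+G],\qquad\ell_i(t)=|I_i(t)\cap U| .$$
Fix $t$, and suppose first that $\sum_i\ell_i<G$. Then some $\xi_-\in(-G,0)$ and some $\xi_+\in(1,1+G)$ belong to none of the intervals $I_i$. By Lemma 3, all the intervals lie on the same side of $\xi_+$. They lie below it, because $I_b$ contains a nonpositive number. Similarly, they all lie above $\xi_-$, because $I_a$ contains a number at least one.

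Thus $I_i\subset U$ for all $i$. Lemma 5, with $x_i=P_if_t$ and $y_{ij}=Q_{ij}f_t$, gives $\sum_i\omega_i\ell_i\ge x_a-x_b\ge1$.

Whether or not $\sum_i\ell_i<G$, we therefore have $\sum_i(1/G+\omega_i)\,\ell_i(t)\ge1$. Taking $L^q$ norms in $t$ and using (4.3),
$$1\le2\Lambda\cdot\frac{4r}{\Delta}\,(2G+1)^{1/q}.$$
Since $\Lambda\le2n$ and $n\le Y$,
$$\frac{\Delta}{2r}\le4\Lambda^{1/p}(2n+\Lambda)^{1/q}\le16\,Y^{1-1/p}(\ln Y)^{1/p}.\qquad∎$$
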